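# Computational Complexity of Van der Heyden's Algorithm under Every Ordering and of the Principal Pivoting Method from Most Starting Bases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Birge and Gana showed that Van der Heyden's variable dimension algorithm can take $2^n-1$ pivot steps on a linear complementarity problem of order $n$. Their example depends on the ordering of the variables. For each $n\ge3$ we give a nonsymmetric positive definite problem on which every ordering takes at least $2^{\lfloor (n-1)/2\rfloor}$ pivots from the usual start. This is best possible within a factor of two, since every nondegenerate P-matrix problem has an ordering that takes at most $2^{\lceil n/2\rceil}$. For a uniformly random ordering, the worst expected number of pivots over nondegenerate P-matrix problems is $(2+o(1))2^n/n$, and symmetric positive definite problems attain it. On the same symmetric problems, Dantzig and Cottle's principal pivoting method takes $\Omega(2^n)$ pivots on average over the complementary starting bases, however its distinguished variables are chosen.

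KEYWORDS: Linear complementarity problem, computational complexity, P-matrix, ordering of variables.

ABBREVIATED TITLE: VDA under Every Ordering.

## 1. Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the linear complementarity problem $LCP(q,M)$ asks for vectors $w,z$ with

$$w-Mz=q,\tag{1}$$

$$w\ge0,\qquad z\ge0,\qquad w^Tz=0.\tag{2}$$

Throughout, $M$ is a P-matrix, that is, its principal minors are positive. This includes every positive definite matrix, symmetric or not. We also assume nondegeneracy: every solution of (1) has at least $n$ nonzero components.

Murty [11] proved exponential lower bounds for Lemke's method and for the least-index method, and Fathi [5] extended them to symmetric positive definite matrices. Birge and Gana [1] gave a triangular problem on which Van der Heyden's variable dimension algorithm (VDA) [13] takes $2^n-1$ pivots. They deduced that Dantzig and Cottle's principal pivoting method (PPM) [3] can take $2^{n-1}$ pivots from a particular basis.

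The number $2^n-1$ cannot be increased, but it refers to one ordering of the variables, and the user is free to choose another. Fearnley, Jurdziński and Savani [6] met the same limitation in their lower bound for LCPs arising from games, and asked about other orderings, including random ones. Bounds that hold for all choices of a path are known for Lemke paths on polytopes [9], for the Lemke–Howson method [12] and for shadow simplex rules [2]. Those results do not concern P-matrix problems, and we have found no published bound of this kind for the VDA.

In this paper we determine how much the choice of ordering, or of starting basis, can help. Let $m=\lfloor (n-1)/2\rfloor$.

* There is a positive definite problem on which the VDA takes at least $2^m$ pivots under every ordering. Every problem has an ordering that takes at most $2^{m+1}$. If $M$ is symmetric, some ordering takes at most $n$ (Theorem 1).
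* Under a uniformly random ordering, the worst expected count is $(2+o(1))2^n/n$, even for symmetric $M$ (Theorem 2).
* There is a symmetric positive definite problem on which PPM takes more than $2^{n-g}$ pivots under every rule, from all but a fraction $(g+1)2^{-g}$ of the starting bases, for each $2\le g\le n$ (Theorem 3).

We use two classes of problems. Each is specified by a positive definite matrix $N$ and a vector $p>0$. We put $M=N^{-1}$, which is again positive definite, and $q=-Mp$. Then (1) reads

$$z=p+Nw,\tag{3}$$

and the solution is $w=0$, $z=p$.

*The cyclic problem $\mathcal C(n)$, $n\ge3$.* Let $\varepsilon=4^{-m-2}$. For $n=2m+1$, read indices modulo $n$ and put

$$N_{j+d,\,j}=\begin{cases}1+\varepsilon & \text{if } d=0,\\ 2-3\varepsilon4^{-d}&\text{if } 1\le d\le m,\\ 0&\text{if } m<d\le 2m,\end{cases}\qquad |p_j-1|\le\varepsilon^2.\tag{4}$$

For even $n$, append to $\mathcal C(n-1)$ the independent equation $z_n=p_n+w_n$, with $p_n$ in the same range.

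*The symmetric problem $\mathcal S(n)$, $n\ge2$.* Let $\mu=5^{-n}$ and put

$$N_{jj}=1,\qquad N_{jl}=2\mu^{|j-l|}\ \ (j\ne l),\qquad \bigl|\mu^{-j}p_j-\tfrac32\,4^{-j}\bigr|\le\tfrac14\,4^{-n}.\tag{5}$$

In both classes $p$ is any nondegenerate vector in the stated box. The degenerate vectors lie in at most $4^n$ hyperplanes. Each hyperplane meets a curve $p^0+(\xi,\xi^2,\dots,\xi^n)$ in at most $n$ points, so the data can be chosen rational and of polynomial length.

The doubling mechanism in both classes is that of Murty's triangular matrix [11], and the parametric view of the VDA is from [1]. The use of an odd cycle was suggested by Morris's example [10], whose matrix is the transpose of (4) when $n=3$ and $\varepsilon$ is replaced by $0$. Morris's example itself is solved by the least-index method in $O(n^2)$ pivots under every ordering [7].

## 2. The Geometry of the VDA

Write $[n]=\{1,\dots,n\}$. We call $(w_j,z_j)$ *pair $j$*, and say that it is *feasible* when both members are nonnegative. A complementary basis is described by the set $R$ of indices $j$ for which $w_j$ is basic. The usual start is $R=[n]$, where $z=0$. Both algorithms are built from the following operation.

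**Major cycle.** Start at a complementary basis, with a negative basic variable called *distinguished*. Certain nonnegative variables are *protected*.

Step 1: Take the complement of the distinguished variable as the driving variable.

Step 2: Increase the driving variable until the distinguished variable rises to zero or a protected basic variable falls to zero. Pivot the driving variable into the basis in place of this blocking variable.

Step 3: If the distinguished variable has left the basis, stop. Otherwise take the complement of the blocking variable as the driving variable and go to Step 2.

On P-matrices the VDA takes the following form [1, Section 2].

**VDA.** Fix an ordering $\pi(1),\dots,\pi(n)$ of $[n]$. For $k=1,\dots,n$, perform *stage $k$*: if the basic variable of pair $\pi(k)$ is negative, carry out a major cycle with that variable distinguished and with pairs $\pi(1),\dots,\pi(k-1)$ protected.

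**Remarks.** The first three are standard facts about P-matrices; see [3] and [4, Chapters 3 and 4].

1. The LCP has a unique solution. Principal submatrices and principal pivot transforms of $M$ are P-matrices.
2. For every $x\ne0$ there is an index $j$ with $x_j(Mx)_j>0$.
3. Under nondegeneracy a major cycle is finite, and the distinguished variable and its complement both increase strictly at every step.
4. A major cycle therefore traces a polygonal path with one segment for each pivot. Along it the two members of the distinguished pair have product at most zero, and every other pair is complementary.
5. A rule that picks the next index adaptively or at random still produces an ordering. A lower bound for all orderings covers every such rule.

The *label* of a segment records which member of each nondistinguished pair is held at zero.

**Claim:** No label occurs twice in a major cycle.

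Indeed, a label determines all variables as affine functions of the complement of the distinguished variable, and this parameter increases strictly. A segment other than the last ends when a protected variable is about to become negative. With the same label and any larger parameter that variable would be negative, which protection forbids.

Now take the usual start. For $U\subseteq[n]$, *subproblem $U$* is $LCP(q_U,M_{UU})$, with $z_j=0$ for $j\notin U$. Once the indices of $U$ have been processed, the VDA is at the unique solution of this subproblem. The stage that adds $i$ to $U\setminus\{i\}$ thus depends only on $U$ and $i$. Denote its path by $\Gamma(U,i)$ and its number of pivots by $\ell(U,i)$. If the solution of subproblem $U$ has $z_i=0$, it also solves subproblem $U\setminus\{i\}$, and $\ell(U,i)=0$.

We identify the label of a segment of $\Gamma(U,i)$ with the set of $j\in U\setminus\{i\}$ for which $z_j$ is held at zero. As in [1], the labels name the complementary cones of subproblem $U\setminus\{i\}$ crossed by the half line $q+z_iM_{\cdot i}$, restricted to the rows of that subproblem. If $D(i)$ is the union of the labels, the Claim gives

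$$\ell(U,i)\le 2^{|D(i)|}.\tag{6}$$

## 3. Computational complexity of the VDA under reordering

The paths $\Gamma(U,i)$, $i\in U$, restrict one another. We begin with this restriction, which is the source of our upper bounds for the VDA.

**Lemma 1:** Let $U\neq\emptyset$. No two indices $i,k\in U$ satisfy both $k\in D(i)$ and $i\in D(k)$. Consequently:

(a) some $i\in U$ has $\ell(U,i)\le2^{\lfloor(|U|-1)/2\rfloor}$;

(b) $\sum_{i\in U}\ell(U,i)\le 2^{|U|}-1$.

**Proof:** Suppose both relations hold. Taking interior points of suitable segments, we obtain $(w,z)$ on $\Gamma(U,i)$ with $z_k=0<z_i$, and $(w',z')$ on $\Gamma(U,k)$ with $z_i'=0<z_k'$. Consider the products $(z_j-z_j')(w_j-w_j')$.

* For $j\notin U$ the product is zero.
* For $j\in U\setminus\{i,k\}$ it equals $-z_jw_j'-z_j'w_j\le0$.
* For $j=i$ it equals $z_i(w_i-w_i')$, which is nonpositive because $w_i\le0\le w_i'$. The case $j=k$ is symmetric.

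Since $w-w'=M(z-z')$ and $z\ne z'$, this contradicts Remark 2.

It follows that $\sum_i|D(i)|\le\binom{|U|}2$, and (a) follows from (6). For (b), assign the nonempty set $S\cup\{i\}$ to the segment of $\Gamma(U,i)$ with label $S$. Segments of the same path receive different sets by the Claim. If $S\cup\{i\}=S'\cup\{k\}$ with $i\ne k$, then $k\in D(i)$ and $i\in D(k)$, which is impossible. ■

Put $f(0)=0$, $f(k)=2^{(k+1)/2}-1$ for odd $k$, and $f(k)=2^{k/2}$ for even $k\ge2$.

**Lemma 2:** Every subproblem $U$ of order $k$ has an ordering under which the VDA takes at most $f(k)$ pivots, with at most $2^{\lfloor(k-1)/2\rfloor}$ in any one stage.

**Proof:** We use induction on $k$ and the relations

$$f(k)\ge f(k-1)+1\quad(k\ge1),\qquad f(k)=f(k-2)+2^{\lfloor(k-1)/2\rfloor}\quad(k\ge3).$$

If some $i$ has $\ell(U,i)\le1$, place it last and apply the induction hypothesis to $U\setminus\{i\}$.

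Otherwise $k\ge3$ by Lemma 1(a), and the solution of subproblem $U$ has $z_j>0$ for all $j\in U$. Choose $i$ as in Lemma 1(a). The last segment of $\Gamma(U,i)$ has the empty label. There are at least two segments, so the label of the first contains some index $j$. The path starts at the solution of subproblem $U\setminus\{i\}$, which therefore has $z_j=0$. Hence $\ell(U\setminus\{i\},j)=0$. End the ordering with $j,i$ and apply the induction hypothesis to $U\setminus\{i,j\}$. ■

For the lower bounds we need a version of Murty's doubling argument that tolerates perturbations and infeasible pairs.

**Lemma 3:** Consider a portion of a major cycle and $r$ nondistinguished pairs, renumbered $1,\dots,r$. Let $c>0$ and $c_d=c\,4^{-d}$. Suppose that along this portion

$$z_d=u+\theta_d+w_d+2\sum_{l<d}w_l,\qquad c_d\le\theta_d\le2c_d\qquad(1\le d\le r),\tag{7}$$

where $u$ and the $\theta_d$ vary continuously, $u\le-c$ at the beginning, and $u\ge0$ at the end.

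(a) If $\nu$ of the pairs are feasible throughout, and each of the others has a member that is zero throughout, then the cycle has at least $2^\nu$ pivots.

(b) If each pair remains feasible once it is feasible, and $z_k\ge0$ throughout for some $k\le r$, then the cycle has more than $2^{r-k}$ pivots.

**Proof:** Put $v_d=u+2\sum_{l<d}w_l$, so that

$$z_d-w_d=v_d+\theta_d,\qquad v_{d+1}=v_d+2w_d.$$

A *$d$-sweep* is a time interval with $v_d\le-4c_d$ at one end, the low end, and $v_d\ge0$ at the other, the high end. It is *rising* if the low end comes first. The whole portion is a rising 1-sweep.

In a $d$-sweep, $z_d-w_d$ is negative at the low end and positive at the high end. It therefore vanishes at some interior time $\sigma$. By complementarity $z_d=w_d=0$ at that time, so

$$v_{d+1}(\sigma)=-\theta_d\le-4c_{d+1}.$$

If pair $d$ is feasible at the high end, then $w_d=0$ there and $v_{d+1}=v_d\ge0$. If it is feasible at the low end, then $z_d=0$ there and $v_{d+1}=-v_d-2\theta_d\ge0$. We draw two conclusions.

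(i) The interval between $\sigma$ and an end at which pair $d$ is feasible is a $(d+1)$-sweep, with low end $\sigma$.

(ii) If pair $d$ is feasible at both ends, then $w_d>0$ at one end and $z_d>0$ at the other. A member of pair $d$ must then leave the basis strictly inside the sweep.

Pivots found by (ii) are distinct if they belong to different pairs or to sweeps with disjoint interiors. All of them differ from the last pivot of the cycle.

(a) A pair with $w_d\equiv0$ is feasible at the high end of every $d$-sweep, and a pair with $z_d\equiv0$ is feasible at the low end. By (i) there are $2^{\nu(d)}$ $d$-sweeps with disjoint interiors, where $\nu(d)$ counts the always feasible pairs before $d$. By (ii) the always feasible pairs account for $1+2+\dots+2^{\nu-1}$ pivots. The last pivot brings the total to $2^\nu$.

(b) Pair $d$ is feasible at time $\sigma$, and hence from then on. By (i) every $d$-sweep contains a rising $(d+1)$-sweep, so there is a rising $k$-sweep. At its low end $w_k>z_k\ge0$, so pair $k$ is feasible at both ends. This gives one pivot and two $(k+1)$-sweeps.

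Given $s$ $d$-sweeps with disjoint interiors, pair $d$ is feasible throughout all but possibly the first. They therefore contain $s-1$ pivots of pair $d$, and $2s-1$ $(d+1)$-sweeps with disjoint interiors. By induction we may take $s=2^{d-k-1}+1$ for $d>k$. We have found

$$1+\sum_{d=k+1}^r2^{d-k-1}=2^{r-k}$$

pivots besides the last. ■

We now show that in the cyclic problem any index, when it comes last, drives the next $m$ pairs in the manner of (7).

**Lemma 4:** The matrix (4) is positive definite. Let $n=2m+1$, and start the VDA on $\mathcal C(n)$ at a basis $R\ne\emptyset$, with any ordering. Let $i$ be the member of $R$ that comes last in the ordering. Then the stage that processes $i$ has at least $2^{|R\cap\{i+1,\dots,i+m\}|}$ pivots, with indices read modulo $n$.

**Proof:** Let $J$ be the matrix of ones. Then $N+N^T=2J+\varepsilon(2I-G)$, where $G$ is symmetric, has zero diagonal, and has the entry $3\cdot4^{-d}$ at cyclic distance $d$. The row sums of $G$ are $2(1-4^{-m})<2$, so $2I-G$ is positive definite. Since $J$ is positive semidefinite, $N$ is positive definite.

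Renumber cyclically so that $i=0$, and put $t=-w_0$. A pair that precedes $0$ in the ordering is feasible throughout the stage. A pair $j$ that follows $0$ is not in $R$ and has not been pivoted, so $w_j=0$. Thus $w_j\ge0$ for all $j\ne0$.

For $m<j\le2m$ we have $N_{j0}=0$. Since $N\ge0$, (3) gives $z_j\ge p_j>0$, and so $w_j=0$. With $a_d=2-3\varepsilon4^{-d}$, the remaining rows of (3) become

$$z_0=p_0-(1+\varepsilon)t,\tag{8}$$

$$z_d=p_d-a_dt+(1+\varepsilon)w_d+\sum_{l=1}^{d-1}a_{d-l}w_l\qquad(1\le d\le m).\tag{9}$$

When the stage begins $z_0=0$, so $t\ge1-\varepsilon$ by (8). A major cycle therefore takes place, and during it $t$ decreases to zero. Consider the portion on which $t$ decreases from $(1+\varepsilon)/2$ to $1/2$.

On this portion $W=w_1+\dots+w_m$ is at most $2\varepsilon$. To see this, suppose $W>0$ and let $d$ be the largest index with $w_d>0$. Then $z_d=0$. The coefficients of $w_1,\dots,w_d$ in (9) are at least one, so

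$$W\le a_dt-p_d\le\varepsilon+\varepsilon^2\le2\varepsilon.$$

Put $u=1-2t$, which runs from $-\varepsilon$ to $0$, and put $c=\varepsilon$. Then (9) is the equation in (7), with

$$\theta_d=(p_d-1)+3c_dt+\varepsilon w_d-3\varepsilon\sum_{l=1}^{d-1}4^{l-d}w_l.$$

Hence

$$\bigl|\theta_d-\tfrac32c_d\bigr|\le\varepsilon^2+\tfrac38\varepsilon^2+\varepsilon W\le4\varepsilon^2=\tfrac14c_m,$$

so $c_d\le\theta_d\le2c_d$. Every member of $R\cap\{1,\dots,m\}$ precedes $0$ in the ordering and is feasible throughout. Lemma 3(a) completes the proof. ■

The matrix (5) has unit diagonal, and its off-diagonal row sums are less than $4\mu/(1-\mu)\le1/6$. It is therefore positive definite, with condition number $1+O(5^{-n})$. In studying $\mathcal S(n)$ we divide $w_j$, $z_j$ and $p_j$ by $\mu^j$ and keep the same letters. This scaling changes no pivot, and it turns (3) into

$$z_j=\theta_j+w_j+2\sum_{l<j}w_l,\qquad \theta_j=p_j+2\sum_{l>j}\mu^{2(l-j)}w_l,\tag{10}$$

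where now $|p_j-\frac324^{-j}|\le\frac144^{-n}$.

**Lemma 5:** At every point visited by a sequence of major cycles on $\mathcal S(n)$,

$$4^{-j}\le\theta_j\le2\cdot4^{-j}\qquad\text{for all } j.$$

If pairs $1,\dots,i-1$ are feasible and complementary, then $z_i=\theta_i+w_i$. If they remain so during a major cycle with $w_i$ distinguished, then pairs $i+1,\dots,n$ satisfy the hypotheses preceding (a) and (b) in Lemma 3 over that whole cycle.

**Proof:** Let $\Theta=\max_j|\theta_j|$. By Remark 4, $w_jz_j\le0$ for all $j$. Substituting (10) gives

$$|w_j|\le\Theta+2\sum_{l<j}|w_l|.$$

By induction $|w_j|\le3^{j-1}\Theta$, so $2\sum_l|w_l|\le3^n\Theta$. Since $n\ge2$,

$$|\theta_j-p_j|\le\mu^23^n\Theta=(3/25)^n\,\Theta\le\tfrac14\,4^{-n}\,\Theta.$$

As $0<p_j<1/2$, this forces $\Theta\le1$. Thus $|\theta_j-\frac324^{-j}|\le\frac124^{-n}$, which proves the first statement.

If pairs $1,\dots,i-1$ are feasible and complementary, (10) shows successively that $z_j>0$ and $w_j=0$ for $j=1,\dots,i-1$. Hence $z_i=\theta_i+w_i$. The later rows of (10) then have the form (7), with $u=2w_i$ and $c=4^{-i}$. At the beginning of the cycle $z_i=0$, so $u=-2\theta_i\le-c$. At the end $u=0$. ■

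We can now settle the question of the best ordering.

**Theorem 1:** Let $n\ge3$ and $m=\lfloor(n-1)/2\rfloor$, and start the VDA at $z=0$.

(a) On the positive definite problem $\mathcal C(n)$, every ordering has a stage with at least $2^m$ pivots.

(b) Every nondegenerate P-matrix problem of order $n$ has an ordering with at most $2^m$ pivots in each stage and at most $2^{m+1}$ pivots in all.

(c) If in addition $M$ is symmetric, some ordering takes at most $n$ pivots.

**Proof:** For odd $n$, part (a) is Lemma 4 with $R=[n]$. For even $n$, the appended pair does not affect the others. Part (b) is Lemma 2, since $f(n)\le2^{m+1}$.

For (c) we rank the indices by the cost of deleting them, a device also used in the analysis of randomized linear programming [8]. A symmetric P-matrix is positive definite. Hence $F(z)=q^Tz+\frac12z^TMz$ is strictly convex, and its gradient is $w$. The solution of subproblem $U$ minimizes $F$ over the nonnegative vectors supported in $U$. Call the minimum $\phi(U)$.

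Choose $i\in U$ to minimize $\phi(U\setminus\{i\})$, and let $\bar z$ solve subproblem $U\setminus\{i\}$. Suppose that $k\in D(i)$, and take a point $(w,z)$ of $\Gamma(U,i)$ with $z_k=0<z_i$. Then

$$F(\bar z)-F(z)>w^T(\bar z-z)=\sum_{j\in U\setminus\{i\}}w_j\bar z_j-w_iz_i\ge0.$$

Thus $\phi(U\setminus\{k\})\le F(z)<\phi(U\setminus\{i\})$, contrary to the choice of $i$. So $D(i)$ is empty, and $\ell(U,i)\le1$ by (6). Place $i$ last and continue with $U\setminus\{i\}$. ■

The usual start is not exceptional. For a typical start the exponent is halved, and it is again best possible.

**Corollary:** Fix $\delta>0$. The following statements hold for all but a fraction $2^{-\Omega(n)}$ of the $2^n$ complementary starting bases. On $\mathcal C(n)$, every ordering takes at least $2^{(1/4-\delta)n}$ pivots. On any given nondegenerate P-matrix problem, some ordering takes at most $2^{(1/4+\delta)n}$ pivots.

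**Proof:** Choose $R$ uniformly at random. By the Chernoff bound and a union bound, except with probability $2^{-\Omega(n)}$, each of the $2m+1$ cyclic intervals of length $m$ contains at least $(1/4-\delta)n$ members of $R$. Lemma 4 gives the first statement.

For the second, suppose that the starting basis and the solution basis differ in $r$ pairs. Except with probability $2^{-\Omega(n)}$, we have $r\le(1/2+\delta)n$. Pass to the principal pivot transform at the starting basis, and place these $r$ indices first, ordered as in Lemma 2. The solution of their subproblem solves the whole problem, so at most $f(r)\le2^{(r+1)/2}$ pivots are made. ■

A random ordering can be much worse than the best one.

**Theorem 2:** Start the VDA at $z=0$ with a uniformly random ordering. On every nondegenerate P-matrix problem of order $n$, the expected number of pivots is at most

$$\sum_{k=1}^n\frac{2^k-1}{k}=(2+o(1))\frac{2^n}{n}.$$

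On the symmetric positive definite problem $\mathcal S(n)$ it is at least $(2-o(1))2^n/n$.

**Proof:** Given the set $U$ of the first $k$ indices, $\pi(k)$ is uniform in $U$. By Lemma 1(b), stage $k$ has at most $(2^k-1)/k$ pivots in expectation.

On $\mathcal S(n)$, suppose that $\pi(k)=i$ and that $1,\dots,i-1$ all precede $i$. By Lemma 5, stage $k$ begins with $w_i=-\theta_i<0$, and Lemma 3 applies to pairs $i+1,\dots,n$. Of these pairs, $k-i$ are protected and the rest have $z_j\equiv0$. The stage therefore has at least $2^{k-i}$ pivots. The event in question has probability

$$\frac1n\prod_{l=1}^{i-1}\frac{k-l}{n-l}.$$

Fix a positive integer $A$. For $1\le i\le A$ and $n-A<k\le n$, this probability is $(1-o(1))/n$. The expected number of pivots is thus at least

$$(1-o(1))\frac{2^n}{n}\sum_{a=0}^{A-1}\sum_{i=1}^A2^{-a-i}=(2-o(1))\,(1-2^{-A})^2\,\frac{2^n}n.$$

Since $A$ is arbitrary, the result follows. ■

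## 4. The Principal Pivoting Method from an Arbitrary Basis

For P-matrices, PPM differs from the VDA in protecting every variable that is currently nonnegative.

**Principal Pivoting Method [3].**

Step 0: Begin at any complementary basis.

Step 1: If no basic variable is negative, stop. Otherwise choose any negative basic variable as the distinguished variable.

Step 2: Carry out a major cycle, protecting at each step all variables that are nonnegative at the start of that step. Return to Step 1.

A variable that is nonnegative at some time remains so. A negative variable cannot block unless it is distinguished.

The method takes at most $2^n-1$ pivots. To see this, consider a cycle that is followed by $a$ others. The $a$ later distinguished variables lie in different pairs, and they are negative and basic throughout this cycle. By the Claim, the cycle has at most $2^{n-1-a}$ pivots. Summing over $a$ gives the bound.

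The next theorem shows that a constant fraction of this bound is needed from most starting bases, not only from a specially chosen one as in [1].

**Theorem 3:** Start PPM on $\mathcal S(n)$ at a basis $R$ with $|R|\ge2$, and let $k$ be the second smallest member of $R$. Whatever choices are made in Step 1, more than $2^{n-k}$ pivots are required. Consequently:

(a) for $2\le g\le n$, every run takes more than $2^{n-g}$ pivots from all but a fraction $(g+1)2^{-g}$ of the complementary bases;

(b) the length of the shortest run, averaged over all complementary starting bases, is at least $(\frac19-o(1))2^n$.

**Proof:** Let $i$ be the smallest member of $R$. For $j<i$ we have $w_j=0$ initially, so $z_j=\theta_j>0$ by (10) and Lemma 5. These pairs remain feasible throughout the run and are never distinguished. By Lemma 5, $z_i=\theta_i+w_i$ at all times.

Initially $z_i=0$. As long as this holds, $w_i=-\theta_i$ is negative and cannot block unless it is distinguished. Before the method stops, there must therefore be a major cycle with $w_i$ distinguished.

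By Lemma 5, we may apply Lemma 3 to pairs $i+1,\dots,n$ in that cycle. Feasible pairs remain feasible. Moreover $z_k\ge0$ throughout, because $z_k=0$ at the start of the run. Lemma 3(b) gives more than $2^{(n-i)-(k-i)}=2^{n-k}$ pivots.

For a uniformly random $R$, the probability that $|R\cap[g]|\le1$ is $(g+1)2^{-g}$, which gives (a). The second smallest member of $R$ equals $k$ with probability $(k-1)2^{-k}$. The average in (b) is therefore at least

$$2^n\sum_{k=2}^n(k-1)4^{-k}=\bigl(\tfrac19-o(1)\bigr)2^n.\qquad■$$

## 5. Conclusion

On nondegenerate P-matrix problems from the usual start, the worst case of the VDA is $2^n-1$ pivots for a prescribed ordering [1]. We have shown that it is $(2+o(1))2^n/n$ for a random ordering and $\Theta(2^{n/2})$ for the best ordering. No rule for ordering the variables can therefore make the algorithm polynomial, even on positive definite matrices. For PPM, a uniformly random complementary starting basis improves the worst case by at most a constant factor.

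For the best ordering, Theorem 1 determines the worst-case length of the longest stage exactly, but leaves a factor of two in the total. The good orderings of parts (b) and (c) are shown to exist, and we give no efficient way of finding them. We also do not claim that our problems arise from the games studied in [6].

## References

[1] J. R. Birge and A. Gana, "Computational complexity of Van der Heyden's variable dimension algorithm and Dantzig-Cottle's principal pivoting method for solving LCP's", Technical Report 82-2, Department of Industrial and Operations Engineering, The University of Michigan (1982); Mathematical Programming 26 (1983) 316-325.

[2] A. E. Black, "Exponential lower bounds for many pivot rules for the simplex method", arXiv:2403.04886 (2024).

[3] R. W. Cottle and G. B. Dantzig, "Complementary pivot theory of mathematical programming", Linear Algebra and its Applications 1 (1968) 103-125.

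[4] R. W. Cottle, J.-S. Pang and R. E. Stone, The Linear Complementarity Problem (Academic Press, 1992).

[5] Y. Fathi, "Computational complexity of LCPs associated with positive definite symmetric matrices", Mathematical Programming 17 (1979) 335-344.

[6] J. Fearnley, M. Jurdziński and R. Savani, "Linear complementarity algorithms for infinite games", arXiv:0909.5653 (2009).

[7] J. Foniok, K. Fukuda, B. Gärtner and H.-J. Lüthi, "Pivoting in linear complementarity: two polynomial-time cases", Discrete and Computational Geometry 42 (2009) 187-205.

[8] J. Matoušek, M. Sharir and E. Welzl, "A subexponential bound for linear programming", Algorithmica 16 (1996) 498-516.

[9] W. D. Morris, Jr., "Lemke paths on simple polytopes", Mathematics of Operations Research 19 (1994) 780-789.

[10] W. D. Morris, Jr., "Randomized pivot algorithms for P-matrix linear complementarity problems", Mathematical Programming 92 (2002) 285-296.

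[11] K. G. Murty, "Computational complexity of complementary pivot methods", Mathematical Programming Study 7 (1978) 61-73.

[12] R. Savani and B. von Stengel, "Hard-to-solve bimatrix games", Econometrica 74 (2006) 397-429.

[13] L. Van der Heyden, "A variable dimension algorithm for the linear complementarity problem", Mathematical Programming 19 (1980) 328-346.
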